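\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{parskip,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sm}{\boldsymbol{\sigma}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\mem}{mem}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\KL}{KL}

\title{\textbf{Improper Logistic Regression:\\ Two Labels per Parameter}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The improper logistic regression algorithm of \citet{foster} predicts with a Bayesian posterior. With $D$ parameters of norm at most $B$, its regret is $O(D\log(Bn))$, and the dependence on $B$ is unavoidable. We ask how many training labels this algorithm \emph{memorizes}. The memorization of an example is the drop in the probability given to its label when the example is left out. We prove that with two classes the total is at most $2D$, for every log-concave prior and every sample, whatever its size, scale or label noise. The constant $2$ is optimal. With any number of classes the total is $O(D)$.

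We then show that deleting examples at random acts on the marginal likelihood like increasing every margin, up to a factor controlled by memorization. This gives a distribution-free generalization bound with no $\sqrt{D/n}$ term. With probability $1-\delta$, the test error of labels drawn from the final predictor exceeds their training error by at most $2D/n+\sqrt{2\log(1/\delta)/n}$ in the binary case. We also obtain (a) relative mistake bounds that do not depend on $B$, for i.i.d.\ and randomly ordered data, and (b) an $O(D/n)$ bound on the bias of the predicted probabilities on overlapping groups.
\end{abstract}

\section{Introduction}

A fitted logistic regression looks better on its training sample than on new data. The size of this effect is a classical subject in statistics \citep{pregibon,efron,watanabe}. The usual answers rest on a quadratic approximation of the log-likelihood. That approximation fails when the weights are large or the data are nearly separable, because the logistic loss is then almost piecewise linear.

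This is the regime in which improper learning matters. \citet{hazan} proved that proper learners suffer polynomial regret once the norm bound $B$ is of order $\log n$. \citet{foster} showed that the Bayesian mixture over a $D$-dimensional convex set of weights has regret $O(D\log(Bn))$; see also \citet{kakade}. They also showed that no online algorithm avoids the $\log B$. Their analysis controls the cost of predicting each label from the \emph{earlier} examples, summed over time. It does not describe the predictor that the algorithm ends with, and their batch method combines many iterates instead.

This paper studies that final predictor. We ask how much of its fit to each training label is due to having seen that label. \citet{feldman} calls this quantity label memorization. One might expect the total to grow with $B$ and $n$, as the regret does, or to depend on how well the model fits. It is in fact bounded in terms of $D$ alone.

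Our starting point is a small change to the regret proof of \citet{foster}. They shrink the parameter set towards the best predictor. Shrinking the posterior towards its own mean instead assigns each example a nonnegative \emph{leverage}, and the leverages sum to at most $D$. The main work is to show that leverage controls memorization without any quadratic approximation (Section~\ref{sec:mem}). For two classes we find the optimal constant. For more classes we use isoperimetry of log-concave measures.

A leave-one-out bound usually gives information only in expectation. Here it gives exponential tails, through an identity that trades random deletions for a shift of the margins (Section~\ref{sec:gen}). In the binary case, the final predictor obeys essentially the confidence bound of a \emph{fixed} classifier that made $2D$ more training errors. The generalization gap is therefore $O(D/n+1/\sqrt n)$ even when the error rate is a constant. In that regime, uniform convergence and PAC-Bayes bounds give $\sqrt{D/n}$ or worse. Sections~\ref{sec:mistakes} and~\ref{sec:groups} contain two applications.

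\subsection{Preliminaries}

\paragraph{Notation.} Examples are pairs $(x,y)\in\R^d\times[K]$, and weights are matrices $W\in\R^{K\times d}$. We write $\sm(z)_k=e^{z_k}/\sum_je^{z_j}$ for the softmax, $\ell(z,y)=-\log\sm(z)_y$ for the logistic loss, and $e_k$ for the standard basis vectors. Given $n$ examples, put
\[
u_i(W)=\sm(Wx_i)_{y_i},\qquad L(W)=-\sum_{i=1}^n\log u_i(W).
\]
When $K=2$, $u_i$ is the sigmoid $\sigma(z)=1/(1+e^{-z})$ of the margin, that is, of the score of $y_i$ minus the other score. We may then use a single weight vector $w\in\R^d$. The relative entropy between Bernoulli laws is $\kl(\cdot\|\cdot)$. The symbols $C$ and $\lesssim$ refer to absolute constants.

\paragraph{The posterior.} Let $P_\emptyset$ be a log-concave prior. It has a log-concave density $g$ on the affine hull of its support, whose dimension we call $D$. For $J\subseteq[n]$ define
\[
Z_J=\int\prod_{i\in J}u_i\,dP_\emptyset,\qquad dP_J=\frac1{Z_J}\prod_{i\in J}u_i\,dP_\emptyset .
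\]
Each $P_J$ is log-concave. Write $P=P_{[n]}$ and $P_{-i}=P_{[n]\setminus\{i\}}$. On input $x$, the learner outputs the distribution $\E_{W\sim P}\,\sm(Wx)$. When a label is required, it is drawn from this distribution.

Algorithm~1 of \citet{foster}, with unweighted labels and no smoothing, is the case where $P_\emptyset$ is uniform on a bounded convex set $\cW$. We call it the \emph{uniform mixture}. If the rows of $W\in\cW$ have norm at most $B$ and the inputs have dual norm at most $R$, its regret is at most $5D\log(BRn/D+e)$. We will not assume any such norm bounds.

\paragraph{Memorization and training error.} Define
\[
\mem_i=\E_Pu_i-\E_{P_{-i}}u_i,\qquad M=\sum_{i=1}^n\mem_i,\qquad T=\sum_{i=1}^n(1-\E_Pu_i).
\]
Thus $T$ is the expected number of errors on the training sample, and $T+M$ is the expected number of leave-one-out errors. By Bayes' rule,
\begin{equation}\label{eq:bayes}
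\E_{P_{-i}}u_i=\frac{Z_{[n]}}{Z_{[n]\setminus\{i\}}},\qquad \mem_i=\frac{\Var_{P_{-i}}(u_i)}{\E_{P_{-i}}u_i}\ge0 .
\end{equation}

\paragraph{Log-concave measures.} Affine images and marginals of log-concave measures are log-concave \citep{prekopa}. This is the only such fact needed for two classes.

For more classes we use an isoperimetric inequality. Let $\|v\|_\nu$ be the standard deviation of $\langle v,z\rangle$ under $z\sim\nu$. Let $\psi_K\ge1$ be the least constant such that, for every log-concave probability measure $\nu$ on $\R^K$ and every Lipschitz $F$ with median zero,
\begin{equation}\label{eq:kls}
\E_\nu|F|\le\psi_K\,\E_\nu\|\nabla F\|_\nu .
\end{equation}
Gradients are taken within the affine hull of the support. This is the Kannan--Lov\'asz--Simonovits (KLS) constant. \citet[Theorem~1.2]{klartag} proved that $\psi_K\lesssim\sqrt{\log K}$. The recent proof of the KLS conjecture bounds the Poincar\'e constant of every isotropic log-concave measure by an absolute constant; see \citet[Theorem~1.1]{bkl} and \citet{bk}. By the Buser--Ledoux inequality \citep[(1.4)]{klartag}, this gives $\psi_K\lesssim1$.

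\section{A Sharp Bound on Memorization}\label{sec:mem}

We begin with the leverages. Let $\bar W=\E_PW$, and define
\[
\tau_i=\E_P\big\langle\nabla_W\ell(Wx_i,y_i),\,W-\bar W\big\rangle=\sum_{k=1}^K\Cov_P\big(\sm(Wx_i)_k,\,(Wx_i)_k\big).
\]
Convexity of the loss gives $\tau_i\ge0$.

\begin{proposition}\label{prop:budget}
For every $W^\circ$ with $g(W^\circ)>0$,
\begin{equation}\label{eq:shrink}
\E_P\langle\nabla L(W),W-W^\circ\rangle\le D+\E_P\log g(W)-\log g(W^\circ).
\end{equation}
In particular, $\sum_i\tau_i\le D$.
\end{proposition}
\begin{proof}
Let $\rho\propto ge^{-L}$ be the density of $P$, and let $W_s=(1-s)W+sW^\circ$ for $s\in(0,1)$. A change of variables gives $\E_P[\rho(W_s)/\rho(W)]\le(1-s)^{-D}$. By Jensen's inequality and concavity of $\log g$,
\[
-D\log(1-s)\ge\E_P[L(W)-L(W_s)]+s\big(\log g(W^\circ)-\E_P\log g(W)\big).
\]
Divide by $s$ and let $s\to0$. Since $L$ is Lipschitz, dominated convergence gives \eqref{eq:shrink}. For the last claim, take $W^\circ=\bar W$ and use $\E_P\log g(W)\le\log g(\bar W)$.
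\end{proof}

Both $\tau_i$ and $\mem_i$ are determined by the law of the scores $Wx_i$ under $P_{-i}$. The next two propositions compare them for an arbitrary log-concave law. The difficulty is that $\tau_i$ is an average under $P$, while $P_{-i}$ may put nearly all of its mass where $P$ has almost none. The proofs are in Appendix~\ref{app:mem}.

\begin{proposition}\label{prop:binary}
Let $f$ be a log-concave probability measure on $\R$, and let $d\pi\propto\sigma\,df$. Then
\[
\E_\pi\sigma-\E_f\sigma\le2\Cov_\pi(\sigma(z),z).
\]
\end{proposition}

\begin{proposition}\label{prop:multi}
Let $f$ be a log-concave probability measure on $\R^K$. Let $u(z)=\sm(z)_y$ for some $y\in[K]$, and let $d\pi\propto u\,df$. Then
\[
\E_\pi u-\E_fu\le C\psi_K^2\sum_{k=1}^K\Cov_\pi(\sm(z)_k,z_k).
\]
\end{proposition}

With this $C$, set
\[
\Gamma=2D\quad\text{if }K=2,\qquad\qquad\Gamma=C\psi_K^2D\quad\text{if }K\ge3.
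\]
The KLS theorem gives $\Gamma=O(D)$ for all $K$. Klartag's earlier bound gives $\Gamma=O(D\log K)$.

\begin{theorem}\label{thm:mem}
For every log-concave prior and every sample, $M\le\Gamma$. The same holds if the scores $Wx_i$ are replaced by $Wx_i+o_i$, for any fixed offsets $o_i\in\R^K$.
\end{theorem}
\begin{proof}
The scores and the margin of example $i$ are affine in $W$, so their laws under $P_{-i}$ are log-concave. Reweighting by $u_i$ gives their laws under $P$. Hence $\mem_i\le2\tau_i$ if $K=2$, and $\mem_i\le C\psi_K^2\tau_i$ in general. Sum over $i$ and apply Proposition~\ref{prop:budget}, whose proof is unaffected by offsets.
\end{proof}

The constant cannot be improved, even for the uniform mixture.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $K=2$. For every $D\ge1$ and $\eps>0$, there are a convex set $\cW$ of dimension $D$ and a sample on which the uniform mixture has $M\ge2D-\eps$.
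\end{theorem}

This is also proved in Appendix~\ref{app:mem}. The next two examples show that Theorem~\ref{thm:mem} does not follow from dimension alone, and that it is specific to the probability scale.

\begin{example}[Log-concavity is needed]
Take $n$ points on a circle, add a constant feature, and give all of them the same label. There are weights $w_0,\dots,w_n\in\R^3$ such that $w_0$ makes no error and $w_i$ errs only on point $i$. Give prior mass $\eps$ to $w_0$ and share the rest equally. Scale all the weights to infinity and then let $\eps\to0$. The posterior $P$ concentrates on $w_0$, and $P_{-i}$ concentrates on $w_i$. So $M\to n$.
\end{example}

\begin{example}[No analogue for the logistic loss]\label{ex:log}
Take $\cW=[-B,B]$ and two examples with margins $w$ and $-w$. Then $\E_Pu_i=1/2$ and $\E_{P_{-i}}u_i\le1/B$. Leaving out an example raises its logistic loss by at least $\log(B/2)$.
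\end{example}

\paragraph{Relation to classical leverage.} If the posterior is narrow and nearly Gaussian, then $\tau_i$ is approximately the hat value of \citet{pregibon}, and $\mem_i\approx(1-\E_Pu_i)\tau_i$. Calculations of this kind underlie the asymptotic optimism formulas of \citet{efron} and \citet{watanabe}. In the opposite limit of separable data and infinite weights, the $\tau_i$ become normalized volumes of cones over the facets of the version space. Proposition~\ref{prop:budget} is then the elementary cone formula for the volume of a polytope. Theorem~\ref{thm:mem} needs neither limit. A single sample may contain examples of both kinds, as well as examples that the whole posterior gets badly wrong.

\section{High-Probability Generalization}\label{sec:gen}

Now let the examples be drawn i.i.d.\ from an arbitrary distribution $\cD$. Define
\[
\err(W)=\E_{(x,y)\sim\cD}[1-\sm(Wx)_y],\qquad\err(P)=\E_{W\sim P}\err(W).
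\]
So $\err(P)$ is the probability that the learner mislabels a new example. By exchangeability, $\E\err(P_{[n-1]})=\E[T+M]/n$. Theorem~\ref{thm:mem} therefore gives
\begin{equation}\label{eq:expected}
0\le\E\err(P_{[n-1]})-\E[T/n]\le\Gamma/n .
\end{equation}

A tail bound requires leaving out many examples at once. We cannot simply iterate Theorem~\ref{thm:mem}, because the training error changes as examples are removed. The remedy is to change the margins at the same time. For $b\in\R$, let
\[
Z_J(b)=\int\prod_{i\in J}\sm(Wx_i+b\,e_{y_i})_{y_i}\,dP_\emptyset(W).
\]

\begin{proposition}[Deletion is a margin shift]\label{prop:shift}
Fix any sample and any $s\ge0$. Let $J$ contain each $i\in[n]$ independently with probability $q=e^{-s}$. Then
\begin{equation}\label{eq:shift}
\frac{q^\Gamma}{Z_{[n]}(s)}\le\E_J\frac1{Z_J}\le\frac1{Z_{[n]}(s)},
\qquad\text{and consequently}\qquad
\E_J\frac{Z_{[n]}}{Z_J}\ge q^{T+\Gamma}.
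\end{equation}
\end{proposition}
\begin{proof}
Let $T_J(b)$ and $M_J(b)$ be the training error and total memorization of the subsample $J$ with offsets $b\,e_{y_i}$. Differentiation under the integral and \eqref{eq:bayes} give, respectively,
\[
\partial_b\frac1{Z_J(b)}=-\frac{T_J(b)}{Z_J(b)},\qquad
\sum_{i\in J}\Big(\frac1{Z_{J\setminus\{i\}}(b)}-\frac1{Z_J(b)}\Big)=-\frac{T_J(b)+M_J(b)}{Z_J(b)}.
\]
Let $H(t,b)=\E[1/Z_J(b)]$, where each index is kept with probability $e^{-t}$. The expectations of the two left-hand sides are $\partial_bH$ and $\partial_tH$. The training errors cancel in the difference:
\[
\frac{d}{dt}H(t,s-t)=-\E\frac{M_J(s-t)}{Z_J(s-t)}.
\]
By Theorem~\ref{thm:mem}, this lies between $-\Gamma H(t,s-t)$ and $0$. Integrating the logarithmic derivative over $t\in[0,s]$ gives the first claim.

The integrand of $Z_{[n]}(b)$ is jointly log-concave in $(W,b)$. So $\log Z_{[n]}(b)$ is concave, by Pr\'ekopa's theorem. Its derivative at $0$ is $T$. Hence $Z_{[n]}(s)\le Z_{[n]}e^{sT}$, which gives the second claim.
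\end{proof}

The ratio $Z_{[n]}/Z_J$ is the probability that the posterior $P_J$ gives to all the deleted labels together. It is unlikely to be large if the test error is large. Appendix~\ref{app:gen} turns this into the following bound.

\begin{theorem}[High-probability generalization bound]\label{thm:gen}
Fix a log-concave prior, a distribution $\cD$, and $\delta,r\in(0,1)$. Let $\eta=(T+\Gamma)/n$. Each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(i)] $\displaystyle\err(P)\le\eta+\sqrt{\frac{2\log(1/\delta)}n}$.
\item[(ii)] $\displaystyle(1-r)\err(P)\le\eta+\frac{\log(1/\delta)}{rn}$.
\item[(iii)] Either $\err(P)\le\eta$, or $\displaystyle\kl(\eta\,\|\err(P))\le\frac{\log((n+1)/\delta)}n$.
\end{enumerate}
The same statements hold for $\err(W)$, with the probability taken over the sample and one draw $W\sim P$.
\end{theorem}

\begin{example}[Pure noise]\label{ex:noise}
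Let $x$ be uniform on $e_1,\dots,e_D$, and let the binary label be an independent fair coin. Give the weights independent logistic priors, so that each $\sigma(w_j)$ is uniform on $[0,1]$. Suppose $e_j$ occurs $m$ times, $k$ of them with the first label. By Laplace's rule, these examples contribute
\[
\frac{2k(m-k)+m}{(m+1)(m+2)}
\]
to $M$. Given $m$, this has mean $m/(2m+4)$. Every predictor has test error $1/2$, so for $n\gg D$ the expected gap is about $D/(2n)$. The term $\Gamma/n$ thus has the right order.

The rule that outputs the \emph{most likely} label has expected training error $1/2-\Theta(\sqrt{D/n})$ here. So Theorem~\ref{thm:gen} does need the label to be sampled. This rule is a limit of sigmoids, so no bound that holds uniformly over all weights can match Theorem~\ref{thm:gen}.
\end{example}

\paragraph{Comparison with prior bounds.} The PAC-Bayes theorem \citep{seeger,maurer} concerns the same two error rates. It gives
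\[
\kl(T/n\,\|\err(P))\le\frac{\KL(P\|P_\emptyset)+\log(2\sqrt n/\delta)}n .
\]
For the uniform mixture, the regret bound gives $\KL(P\|P_\emptyset)\lesssim D\log(BRn/D+e)$. At a constant error rate, the resulting gap is of order $\sqrt{D\log(BRn/D+e)/n}$. Uniform convergence removes the logarithm but keeps the square root. In part~(iii) the dimension has moved from the right-hand side into the first argument of $\kl$, where no square root is taken. Uniform stability \citep{be} does not give this either, since by Theorem~\ref{thm:lower} one example can change a prediction by almost $1$.

The closest results we know concern compression schemes. \citet{bhmz} and \citet{hk} give bounds without logarithmic factors for stable schemes, such as the hard-margin SVM. \citet{cg21,cg23} show that the probability of a margin violation for the soft-margin SVM is close to the fraction of violated or active constraints. These arguments use the fact that all other examples can be deleted without changing the solution. A logistic posterior depends on every example and has no such compression set. Proposition~\ref{prop:shift} takes its place. The random subsampling that follows is in the spirit of \citet{cs} and \citet{bhmz}.

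\section{Application: Mistake Bounds Without a Norm}\label{sec:mistakes}

Since $1-p\le-\log p$, the regret bound of \citet{foster} shows that the uniform mixture makes at most $L^\star+O(D\log(BRn/D+e))$ mistakes in expectation, where $L^\star=\inf_{W\in\cW}L(W)$. Their lower bound is itself proved by counting mistakes, so the dependence on $B$ is real for adversarial sequences. It disappears, for the same algorithm, when the order is random.

\begin{theorem}\label{thm:mistakes}
The uniform mixture over any bounded convex set $\cW$ has the following guarantees.
\begin{enumerate}
\item[(i)] On any $n$ examples in uniformly random order, its expected number of mistakes is at most $L^\star+(D+\Gamma)\log(en)$.
\item[(ii)] On $n$ i.i.d.\ examples, its last iterate satisfies
\[
\E\err(P)\le\inf_{W\in\cW}\E_\cD\,\ell(Wx,y)+\frac{D+\Gamma}{n+1}.
\]
Moreover, Theorem~\ref{thm:gen} holds with $(L^\star+D+\Gamma)/n$ in place of $\eta$.
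\end{enumerate}
\end{theorem}
\begin{proof}
The density $g$ is constant on $\cW$. Convexity and \eqref{eq:shrink} then give the familiar bound $\E_PL\le L^\star+D$ \citep[cf.][]{kv}. Thus $T\le L^\star+D$ and $T+M\le L^\star+D+\Gamma$ on every sample. Part~(ii) follows from Theorem~\ref{thm:gen} and from \eqref{eq:expected} with $n+1$ examples.

For (i), fix $W\in\cW$. The first $t$ examples form a uniformly random subset, and the $t$-th is uniform within it. So the probability of a mistake in round $t$ is at most $\frac1t\big(\frac tnL(W)+D+\Gamma\big)$. Sum over $t$ and take the infimum over $W$.
\end{proof}

For two classes, $D+\Gamma=3D$. Later work has reduced the role of the norm in other ways. \citet{mg} obtain excess risk $O((d+B^2R^2)/n)$ with a different improper estimator. \citet{qrz} remove $B$ with design-dependent priors, at the cost of a factor $\log n$. \citet{dcz} show that the Gaussian mixture has regret logarithmic in the inverse margin on separable data. Those results bound the logistic loss of the learner. Theorem~\ref{thm:mistakes} bounds only its mistakes, but it needs no norm bound, no margin and no change of algorithm.

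\section{Application: Bias on Overlapping Groups}\label{sec:groups}

On its training sample, unpenalized logistic regression has residuals orthogonal to every feature. Theorem~\ref{thm:mem} carries this property over to new data. Let $y\in\{0,1\}$, take the prior $N(0,\lambda^2I_d)$, and put $\hat p_J(x)=\E_{w\sim P_J}\sigma(\langle w,x\rangle)$.

\begin{theorem}\label{thm:groups}
Let $\cD$ be arbitrary, and let $v\in\R^d$ satisfy $|\langle v,x\rangle|\le1$ almost surely. With the expectation taken over the sample and a new example,
\[
\Big|\E\big[(y-\hat p_{[n-1]}(x))\langle v,x\rangle\big]\Big|\le\frac{2d}n+\frac{\|v\|_2\sqrt{2(n+d)}}{\lambda n}.
\]
\end{theorem}
\begin{proof}
By exchangeability, the expectation equals $\frac1n\E\sum_i(y_i-\hat p_{[n]\setminus\{i\}}(x_i))\langle v,x_i\rangle$. Replacing each $\hat p_{[n]\setminus\{i\}}$ by $\hat p_{[n]}$ changes the sum by at most $M\le2d$. The gradient of the posterior density integrates to zero, so
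\[
\sum_i(y_i-\hat p_{[n]}(x_i))\,x_i=\E_P[w]/\lambda^2 .
\]
Finally, apply \eqref{eq:shrink} at the origin and use $\langle\nabla L(w),w\rangle\ge-L(0)\ge-n$. This gives $\E_P\|w\|_2^2\le2\lambda^2(n+d)$.
\end{proof}

The first term does not depend on $\lambda$, so a wide prior makes the second negligible at no cost. Suppose the features include indicators of groups, which may overlap. Then the expected residual on each group, weighted by the group's mass, is at most about $2d/n$, however badly the model is specified. This is an analogue for predicted probabilities of the coverage guarantee of \citet{gcc} for quantile regression.

\section{Discussion}

Bayesian logistic regression memorizes at most two binary labels per parameter. Adding that many errors to its training error gives a valid confidence bound for its test error. These results concern probabilities and sampled labels, and Examples~\ref{ex:log} and~\ref{ex:noise} show that they do not extend to the logistic loss or to the most likely label.

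We do not know the best constant for $K\ge3$, or whether the KLS theorem is needed there. We also leave open whether $2$ is the best constant in the i.i.d.\ bound \eqref{eq:expected}, and what happens for the weighted labels that \citet{foster} use under bandit feedback.

{\small
\begin{thebibliography}{99}
\bibitem[Balasubramanian and Kasiviswanathan(2026)]{bk} K.~Balasubramanian and S.~Kasiviswanathan. A dimension-free bound on the Poincar\'e constant of isotropic log-concave measures. arXiv:2610.07728, 2026.
\bibitem[Bizeul et~al.(2026)]{bkl} P.~Bizeul, B.~Klartag, and J.~Lehec. Presenting a proof of the Kannan--Lov\'asz--Simonovits conjecture. arXiv:2610.05474, 2026.
\bibitem[Bousquet and Elisseeff(2002)]{be} O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{JMLR}, 2002.
\bibitem[Bousquet et~al.(2020)]{bhmz} O.~Bousquet, S.~Hanneke, S.~Moran, and N.~Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. \emph{COLT}, 2020.
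\bibitem[Campi and Garatti(2021)]{cg21} M.~Campi and S.~Garatti. A theory of the risk for optimization with relaxation and its application to support vector machines. \emph{JMLR}, 2021.
\bibitem[Campi and Garatti(2023)]{cg23} M.~Campi and S.~Garatti. Compression, generalization and learning. \emph{JMLR}, 2023.
\bibitem[Clarkson and Shor(1989)]{cs} K.~Clarkson and P.~Shor. Applications of random sampling in computational geometry, II. \emph{Discrete Comput. Geom.}, 1989.
\bibitem[Cover(1991)]{cover} T.~Cover. Universal portfolios. \emph{Mathematical Finance}, 1991.
\bibitem[Di~Gennaro et~al.(2026)]{dcz} F.~Di~Gennaro, S.~Chakraborty, and N.~Zhivotovskiy. Efficient logistic regression with mixture of sigmoids. arXiv:2604.02920, 2026.
\bibitem[Efron(1986)]{efron} B.~Efron. How biased is the apparent error rate of a prediction rule? \emph{JASA}, 1986.
\bibitem[Feldman(2020)]{feldman} V.~Feldman. Does learning require memorization? A short tale about a long tail. \emph{STOC}, 2020.
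\bibitem[Foster et~al.(2018)]{foster} D.~Foster, S.~Kale, H.~Luo, M.~Mohri, and K.~Sridharan. Logistic regression: The importance of being improper. \emph{COLT}, 2018.
\bibitem[Gibbs et~al.(2025)]{gcc} I.~Gibbs, J.~Cherian, and E.~Cand\`es. Conformal prediction with conditional guarantees. \emph{JRSS B}, 2025.
\bibitem[Hanneke and Kontorovich(2021)]{hk} S.~Hanneke and A.~Kontorovich. Stable sample compression schemes: New applications and an optimal SVM margin bound. \emph{ALT}, 2021.
\bibitem[Hazan et~al.(2014)]{hazan} E.~Hazan, T.~Koren, and K.~Levy. Logistic regression: Tight bounds for stochastic and online optimization. \emph{COLT}, 2014.
\bibitem[Kakade and Ng(2004)]{kakade} S.~Kakade and A.~Ng. Online bounds for Bayesian algorithms. \emph{NIPS}, 2004.
\bibitem[Kalai and Vempala(2006)]{kv} A.~Kalai and S.~Vempala. Simulated annealing for convex optimization. \emph{Math. Oper. Res.}, 2006.
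\bibitem[Karlin and Studden(1966)]{ks} S.~Karlin and W.~Studden. \emph{Tchebycheff Systems}. Interscience, 1966.
\bibitem[Klartag(2023)]{klartag} B.~Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. \emph{Ars Inveniendi Analytica}, 2023.
\bibitem[Lov\'asz and Vempala(2007)]{lv} L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Struct. Algorithms}, 2007.
\bibitem[Maurer(2004)]{maurer} A.~Maurer. A note on the PAC Bayesian theorem. arXiv:cs/0411099, 2004.
\bibitem[Mourtada and Ga\"iffas(2022)]{mg} J.~Mourtada and S.~Ga\"iffas. An improper estimator with optimal excess risk in misspecified density estimation and logistic regression. \emph{JMLR}, 2022.
\bibitem[Pregibon(1981)]{pregibon} D.~Pregibon. Logistic regression diagnostics. \emph{Ann. Statist.}, 1981.
\bibitem[Pr\'ekopa(1973)]{prekopa} A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)}, 1973.
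\bibitem[Qian et~al.(2024)]{qrz} J.~Qian, A.~Rakhlin, and N.~Zhivotovskiy. Refined risk bounds for unbounded losses via transductive priors. arXiv preprint, 2024.
\bibitem[Seeger(2002)]{seeger} M.~Seeger. PAC-Bayesian generalisation error bounds for Gaussian process classification. \emph{JMLR}, 2002.
\bibitem[Watanabe(2010)]{watanabe} S.~Watanabe. Asymptotic equivalence of Bayes cross validation and widely applicable information criterion in singular learning theory. \emph{JMLR}, 2010.
\end{thebibliography}}

\appendix
\section{Proofs}

\subsection{Proofs from Section~\ref{sec:mem}}\label{app:mem}

\begin{proof}[Proof of Proposition~\ref{prop:binary}]
We first treat the one-sided exponential densities
\[
f_{\kappa,t}(z)=\kappa e^{\kappa(z-t)}\ind\{z\le t\},\qquad\kappa>0,\ t\in\R.
\]
We then show that they are extremal, using the classical method of counting sign changes \citep{ks}.

\emph{Step 1: the inequality for $f_{\kappa,t}$.} Fix $\kappa$, and let primes denote derivatives in $t$. Put $u=\sigma(t)$ and
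\[
S=\int_{-\infty}^te^{\kappa(z-t)}\sigma(z)\,dz,\qquad G=\int_{-\infty}^t(t-z)e^{\kappa(z-t)}\sigma(z)\,dz .
\]
Then $u'=u(1-u)$, $S'=u-\kappa S$ and $G'=S-\kappa G$. The density of $\pi$ has logarithmic derivative $\kappa+1-\sigma(z)$ on $z<t$, and it takes the value $u/S$ at $t$. Its mean is $t-G/S$. Integrating by parts against $1$ and against $z-\E_\pi z$ gives
\[
b:=\E_\pi[1-\sigma]=\frac uS-\kappa,\qquad\Cov_\pi(\sigma(z),z)=1-\frac{uG}{S^2}.
\]
Let $p=\E_f\sigma=\kappa S$, $r=b+p$ and $v=u-p=bS$. All of $b,p,r,v$ are positive, and
\[
S'=bS,\qquad p'=bp=\kappa v .
\]
The claim is $1-r\le2-2uG/S^2$. After multiplying by $S^2/u$, it reads
\[
\Delta:=S+\frac{S^2}u(1-\kappa+p)-2G\ge0 .
\]
Differentiate, and use $u/S=b+\kappa$ and $\kappa v=bp$:
\begin{align*}
\frac u{S^2}(\Delta'+\kappa\Delta)
&=(b+\kappa)^2-2(b+\kappa)+(2b-1+u+\kappa)(1-\kappa+p)+bp\\
&=r^2+v(1+p)-1=:Q .
\end{align*}
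Since $e^{\kappa t}\Delta\to0$ as $t\to-\infty$, it suffices to show that $Q>0$ for all $t$.

\emph{Step 2: $Q$ is positive.} As $x=e^t\to0$, we have $u=x-x^2+O(x^3)$ and $S=\frac x{1+\kappa}-\frac{x^2}{2+\kappa}+O(x^3)$. Hence, up to $O(x^2)$,
\[
r=1-\frac x{(1+\kappa)(2+\kappa)},\qquad v=\frac x{1+\kappa},\qquad Q=\frac{\kappa x}{(1+\kappa)(2+\kappa)}.
\]
So $Q>0$ for all sufficiently negative $t$. If $Q$ had a zero, then $Q'\le0$ at the first one. We show that $Q'>0$ at every zero.

From $b'=(u/S)(1-u-b)$ and $u/S=bu/v$, we get
\[
r'=b\Big(\frac{u(1-r)}v-v\Big),\qquad v'=u(1-u)-bp .
\]
At a zero of $Q$ we have $v(1+p)=1-r^2$. It follows that $p<r<1$ and
\[
\frac{1-r}v=\frac{1+p}{1+r}<1,\qquad(1-u)(1+p)=r^2-p^2=b(r+p).
\]
Substitute these into $Q'=2rr'+v'(1+p)+vp'$, and then use $u=v+p$:
\begin{align*}
\frac{Q'}b&=\frac{2ru(1+p)}{1+r}-2rv+u(r+p)-p(1+p)+vp\\
&=r(1-r)^2+p\Big(v(2+r)-(1-r)+\frac{2r(1+p)}{1+r}\Big).
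\end{align*}
This is positive because $v>1-r$. The inequality therefore holds for every $f_{\kappa,t}$.

\emph{Step 3: matching two moments.} The claim is trivial for a point mass, so let $f$ be a log-concave density. Put $p=\E_f\sigma$, and note that $p^2<\E_f\sigma^2<p$.

Fix $t$ with $\sigma(t)>p$. As $\kappa$ ranges over $(0,\infty)$, the mean of $\sigma$ under $f_{\kappa,t}$ increases strictly from $0$ to $\sigma(t)$. So it equals $p$ at a unique $\kappa(t)$, which is continuous in $t$. Consider the second moment of $\sigma$ along this curve.
\begin{itemize}
\item As $\sigma(t)\downarrow p$, it is at most $p\,\sigma(t)$, which tends to $p^2$.
\item As $t\to\infty$, we must have $\kappa(t)\to0$, since otherwise the mean would approach $1$ along a subsequence. The mean of $\sigma(1-\sigma)$ is $bp=\kappa v\le\kappa$, so the second moment tends to $p$.
\end{itemize}
Hence some $f_0=f_{\kappa,t}$ gives $\sigma$ the same first and second moments as $f$ does. The left-hand side of the proposition is then the same for $f$ and $f_0$. So is $c=\E_\pi\sigma\in(0,1)$.

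\emph{Step 4: comparison.} We have $p\Cov_\pi(\sigma(z),z)=\E_f\,\varphi(\sigma(z))$, where $\varphi(s)=s(s-c)\log\frac s{1-s}$. The function $\varphi$ extends continuously to $0$, and on $(0,1)$
\[
\varphi'''(s)=\frac2s+\frac c{s^2}+\frac2{1-s}+\frac{2-c}{(1-s)^2}+\frac{2(1-c)}{(1-s)^3}>0 .
\]
Since $\log f-\log f_0$ is concave on $(-\infty,t]$, the set $\{z\le t:f(z)>f_0(z)\}$ is an interval. Let $\alpha\le\beta$ be the endpoints of its image under $\sigma$. If it has length zero, take $\alpha=\beta=\sigma(t)/2$ instead. Beyond $t$ we have $f\ge f_0=0$. So the cubic $\chi(s)=(s-\alpha)(s-\beta)(s-\sigma(t))$ satisfies
\[
\chi(\sigma(z))\,(f(z)-f_0(z))\ge0\quad\text{almost everywhere}.
\]
Let $\varphi_0$ be the quadratic that interpolates $\varphi$ at the roots of $\chi$, with multiplicity. Only a simple root can lie at $0$. By the remainder formula, for each $s\in(0,1)$ there is $\xi\in(0,1)$ with $\varphi(s)-\varphi_0(s)=\varphi'''(\xi)\chi(s)/6$. Because the two moments match,
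\[
\int\varphi(\sigma(z))\,(f-f_0)\,dz=\int(\varphi-\varphi_0)(\sigma(z))\,(f-f_0)\,dz\ge0 .
\]
The right-hand side of the proposition is thus at least as large for $f$ as for $f_0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:multi}]
We use two standard facts about a real log-concave variable $X$ with standard deviation $s>0$ \citep[Lemmas~5.4 and~5.5]{lv}. Its density is at most $1/s$, and $\Pr(X\ge\E X)\ge1/e$. Together they give
\begin{equation}\label{eq:anti}
\Pr(X\ge\E X+s/10)\ge1/4 .
\end{equation}
Write $p=\sm(z)$, $\bar u=\E_\pi u$, $\tau=\sum_k\Cov_\pi(p_k,z_k)$ and $\omega(s)=\min\{s,s^2\}$. The left-hand side of the proposition is at most $\bar u$, and it is zero if $u$ is almost surely constant. So we may assume that $u$ is not almost surely constant and that $\tau\le c_0\bar u$, for a small absolute constant $c_0\le1/8$.

\emph{Step 1: consequences of small leverage.} Let $m=\E_\pi z$ and $q=\sm(m)$. Put
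\[
\zeta_k=\langle e_k-q,z-m\rangle,\qquad s_k=\|e_k-q\|_\pi,\qquad\Lambda=\log\sum_kq_ke^{\zeta_k}.
\]
Then $p_k=q_ke^{\zeta_k-\Lambda}$. Also $\Lambda\ge0$, because $\sum_kq_k\zeta_k=0$. We have
\begin{equation}\label{eq:jeff}
\tau=\E_\pi\sum_kp_k\zeta_k=\E_\pi\KL(p\|q)+\E_\pi\Lambda .
\end{equation}
Let $\phi(t)=t-1+e^{-t}\ge0$. Since $\sum_kp_k\phi(\zeta_k)=\sum_kp_k\zeta_k-1+e^{-\Lambda}$, we get $\sum_k\E_\pi[p_k\phi(\zeta_k)]\le\tau$.

Let $A_k=\{\zeta_k\ge s_k/10\}$. By \eqref{eq:anti}, \eqref{eq:jeff} and Markov's inequality, $\pi(A_k\cap\{\Lambda\le1\})\ge1/8$. On this event $p_k\ge q_ke^{s_k/10-1}$, while outside $A_k$ we have $p_k\le q_ke^{s_k/10}$. Hence $\E_\pi p_k\le(1+8e)\,\E_\pi[p_k\ind_{A_k}]$. On $A_k$ we have $\phi(\zeta_k)\gtrsim\omega(s_k)$. Therefore
\begin{equation}\label{eq:sk}
\sum_k\E_\pi[p_k]\,\omega(s_k)\lesssim\tau,\qquad\text{and in particular}\qquad\omega(s_y)\lesssim\tau/\bar u .
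\end{equation}

Next, let $h=u/\bar u$. The Hellinger bound $(\sqrt u-\sqrt{q_y})^2\le\KL(p\|q)$ gives $\|\sqrt u-\sqrt{q_y}\|_{L^2(\pi)}\le\sqrt\tau$. By the triangle inequality, $|\sqrt{\bar u}-\sqrt{q_y}|\le\sqrt\tau$ as well. So $\E_\pi(\sqrt h-1)^2\le4\tau/\bar u$. For small enough $c_0$, this implies
\begin{equation}\label{eq:h}
\pi(1/2\le h\le2)\ge3/4,\qquad\E_\pi[h\ind\{h>2\}]\lesssim\tau/\bar u .
\end{equation}

\emph{Step 2: a measure between $f$ and $\pi$.} We choose $a\in[0,\bar u/2]$ so that $\nu=f(\,\cdot\mid u\ge a)$ satisfies
\[
\E_\nu u=\max\{\E_fu,\ \bar u/2\}.
\]
If $\E_fu\ge\bar u/2$, take $a=0$. Otherwise use the intermediate value theorem. It applies because $u$ is analytic and nonconstant on the affine hull of the support of $f$, so its level sets are null. The set $\{u\ge a\}$ is convex, so $\nu$ is log-concave.

We have $\E_\nu u^2/\E_\nu u=\E_\pi[u\mid u\ge a]\ge\bar u$. Hence
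\begin{equation}\label{eq:reduce}
\bar u-\E_fu\le2(\bar u-\E_\nu u)\le\frac{2\Var_\nu(u)}{\E_\nu u}\le4\bar u\Var_\nu(h).
\end{equation}
Also $h\,d\nu=\E_\nu[h]\,d\pi(\,\cdot\mid u\ge a)$, with $\E_\nu h\in[1/2,1]$. By \eqref{eq:h},
\begin{equation}\label{eq:compare}
h\,d\nu\le2\,d\pi\ \text{ everywhere},\qquad d\nu\ge\tfrac14\,d\pi\ \text{ on }\{1/2\le h\le2\}.
\end{equation}
Fix $v\in\R^K$. By Chebyshev's inequality, \eqref{eq:h} and \eqref{eq:compare}, the event $|\langle v,z-m\rangle|\le2\|v\|_\pi$ has $\nu$-probability at least $1/8$. The bound on log-concave densities then gives $\|v\|_\nu\le32\|v\|_\pi$.

\emph{Step 3: isoperimetry.} Let $\tilde h=\min\{h,2\}$, let $h_0$ be its median under $\nu$, and let $V=\E_\nu(\tilde h-h_0)^2$. Since
\[
\nabla\log u=e_y-p=(e_y-q)-\sum_kp_k(e_k-q),
\]
we have $\|\nabla\tilde h\|_\nu\le32\,\tilde h\,(s_y+\sum_kp_ks_k)$ almost everywhere. Apply \eqref{eq:kls} to $F=(\tilde h-h_0)|\tilde h-h_0|$:
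\[
V\le64\,\psi_K\,\E_\nu\Big[\tilde h\,|\tilde h-h_0|\Big(s_y+\sum_kp_ks_k\Big)\Big].
\]
For $t\in[0,2]$ and $s\ge0$ we have $64\psi_Kts\le t^2/8+C\psi_K^2\omega(s)$. This is the AM--GM inequality when $s\le1$, and it is immediate when $s>1$. Apply it to each term, and note that the weights sum to $\tilde h(1+\sum_kp_k)\le4$. We obtain
\[
V\le\frac V2+C\psi_K^2\,\E_\nu\Big[\tilde h\Big(\omega(s_y)+\sum_kp_k\,\omega(s_k)\Big)\Big].
\]
By \eqref{eq:compare} and \eqref{eq:sk}, $V\lesssim\psi_K^2\tau/\bar u$. Finally, \eqref{eq:compare} and \eqref{eq:h} give
\[
\Var_\nu(h)\le2V+2\,\E_\nu[h^2\ind\{h>2\}]\le2V+4\,\E_\pi[h\ind\{h>2\}]\lesssim\psi_K^2\tau/\bar u .
\]
Substituting into \eqref{eq:reduce} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For $b\ge1$, let $\cW=[-b^2,b^2]^D\times\{b\}\subset\R^{D+1}$. Take the $2D$ inputs $(\pm e_j,1)$, all with the positive label. Their margins are $b\pm w_j$, so the posterior is a product over coordinates. In one coordinate, with all integrals over $[-b^2,b^2]$,
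\[
\int\sigma(b+w)\sigma(b-w)\,dw=\Theta(b),\qquad\int\sigma(b-w)\,dw\ge\frac{b^2}2,\qquad\int\sigma'(b+w)\,dw\le1 .
\]
The first two estimates give $\E_{P_{-i}}u_i=O(1/b)$. Since $\sigma'=\sigma(1-\sigma)$, the first and third give $1-\E_Pu_i=O(1/b)$. So each of the $2D$ examples has $\mem_i\to1$ as $b\to\infty$.
\end{proof}

\subsection{Proof from Section~\ref{sec:gen}}\label{app:gen}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Draw the sample and then $W\sim P$. Let $\eps=\err(W)\in(0,1)$.

\emph{Step 1: an exponential inequality.} For each fixed $J\subseteq[n]$,
\[
\E\Big[\frac{Z_{[n]}}{Z_J}(1-\eps)^{-(n-|J|)}\Big]
=\E\int\prod_{i\notin J}\frac{u_i(W)}{1-\err(W)}\,dP_J(W)=1 .
\]
The last equality holds because the examples outside $J$ are independent of one another and of $P_J$. For $r\in(0,1)$, it follows that
\[
X_r=\sum_{J\subseteq[n]}(1-r)^{|J|}\Big(\frac r{1-\eps}\Big)^{n-|J|}\frac{Z_{[n]}}{Z_J}
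\]
has expectation $1$. Put $c=1-r+r/(1-\eps)$ and $q=(1-r)/c$. Then $X_r=c^n\,\E_J[Z_{[n]}/Z_J]$, where $J$ keeps each index with probability $q$. Proposition~\ref{prop:shift} holds for every sample and every $q$, so it applies even though $q$ depends on $W$. It gives $X_r\ge c^nq^{n\eta}=e^{nh_r(\eta,\eps)}$, where
\[
h_r(\eta,\eps)=\eta\log(1-r)+(1-\eta)\log\Big(1-r+\frac r{1-\eps}\Big).
\]
Therefore
\begin{equation}\label{eq:evalue}
\E\big[\ind\{\eta<1\}\,e^{nh_r(\eta,\eps)}\big]\le1 .
\end{equation}
The function $1-r+r/(1-\eps)$ is log-convex in $\eps$, as a sum of log-convex functions. So $e^{nh_r(\eta,\eps)}$ is convex in $\eps$ when $\eta<1$. Since $\eta$ depends only on the sample, Jensen's inequality shows that \eqref{eq:evalue} also holds with $\eps=\err(P)$.

From here on, $\eps$ denotes either error rate. All three claims are trivial when $\eta\ge\eps$, so we work on the event $\eta<\eps$.

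\emph{Step 2: parts (i) and (ii).} Let $\lambda=\log(1/\delta)/n$. By \eqref{eq:evalue} and Markov's inequality, $h_r(\eta,\eps)\le\lambda$ except with probability $\delta$. With $\eps'=(1-r)\eps$, we can write
\[
h_r(\eta,\eps)=\eta\log\frac{\eps'}\eps+(1-\eta)\log\frac{1-\eps'}{1-\eps}
=\kl(\eps'\|\eps)+(\eps'-\eta)\log\frac{\eps(1-\eps')}{\eps'(1-\eps)} .
\]
Here $\kl(\eps'\|\eps)\ge r^2\eps/2$, and the last logarithm is at least $r$. So $h_r(\eta,\eps)\le\lambda$ implies that
\[
\text{either}\quad(1-r)\eps<\eta\qquad\text{or}\qquad(1-r/2)\eps\le\eta+\lambda/r .
\]
Both alternatives give (ii). For (i), take $r=\sqrt{2\lambda}$; the claim is trivial if this is at least $1$. Both alternatives then give $\eps-\eta\le r$.

\emph{Step 3: part (iii).} We average over $r$, as in \citet{cover}. The function
\[
r\mapsto e^{h_r(\eta,\eps)}=(1-r)^\eta\Big(1+\frac{r\eps}{1-\eps}\Big)^{1-\eta}
\]
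is a weighted geometric mean of affine functions, so it is concave and nonnegative on $[0,1]$. At $r=1-\eta/\eps$ it equals $e^{\kl(\eta\|\eps)}$. It therefore lies above the tent function with that peak and with zeros at $0$ and $1$. Consequently
\[
\int_0^1e^{nh_r(\eta,\eps)}\,dr\ge\frac{e^{n\kl(\eta\|\eps)}}{n+1}.
\]
Integrating \eqref{eq:evalue} over $r$ gives $\E[\ind\{\eta<\eps\}\,e^{n\kl(\eta\|\eps)}]\le n+1$. Markov's inequality yields (iii).
\end{proof}

\end{document}
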